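\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{What is one more basket worth?\\
Iterated logarithms from a correlation inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

Dubey, Sahi and Wang showed that pooling risky shipments never lowers the
expected value of a product of non-negative increasing functions. We ask how
much of this survives for an arbitrary increasing utility with values in
$[0,1]$, such as the indicator of reaching a production target. We give examples
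in which pooling loses an unbounded factor, together with upper bounds on that
factor.

Suppose that all suppliers pack alike, that $b$ independent baskets are in use,
and that one further commodity must be shipped. If adding it to the best existing
basket gives expected utility $q$, then a new basket gives at most
$O_b(q\log^{(b)}(1/q))$ as $q\to0$, where $\log^{(b)}$ is the $b$-fold iterated
logarithm. This order is attained for every $b$. For a fixed number $K\ge2$ of
commodities, if a single basket gives expected utility $q$, then fully separate
shipments gain a factor of at most $(\log 1/q)^{\lfloor K/2\rfloor+o(1)}$. The
factor is at most $(\log 1/q)^{1+o(1)}$ if utility depends only on the product.
Both exponents are best possible.

\bigskip

\textbf{Keywords:} Harris inequality, increasing functions, concentrating risk,
stochastic production, decoupling, iterated logarithm.\medskip

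\textbf{Mathematics Classification -- MSC2020}: 60E15, 60C05, 91B05.

\textbf{Economics Classification -- JEL}: C61, D81.

\section*{Introduction}

\begin{quotation}
{\small ``Give a portion to seven, and also to eight; for thou knowest not what
evil shall be upon the earth.'' --- Ecclesiastes 11:2}
\end{quotation}

Dubey, Sahi and Wang \cite{DSW} describe a setting in which this advice should be
ignored. An entrepreneur buys several commodities from unreliable suppliers, and
each shipment arrives or is lost independently. Her output is a product with one
factor for each commodity, the factor being a non-negative increasing function of
the set of suppliers who delivered it. They prove that merging shipments never
lowers the expected output, whatever the functions and the arrival probabilities
may be.

An entrepreneur may care about more than expected output. She may have an order
to fill, a market of limited size, or a technology that is not multiplicative.
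Pooling can then be strictly worse. If one supplier ships two commodities and
either will do, separate shipments raise the chance of success from $p$ to
$2p-p^2$. But this is only a factor of two, and one might hope to improve
\cite{DSW} to the statement that pooling comes within a constant factor of
diversification for \emph{every} increasing objective. We show that there is no
such improvement, and we find what takes the place of the constant.

Throughout, ``increasing'' is meant in the weak sense and utilities take values
in $[0,1]$. For $z\ge1$ we put
\[
\lambda_0(z)=z,\qquad \lambda_b(z)=1+\ln\lambda_{b-1}(z),
\]
so that $\lambda_b$ is a version of the $b$-fold iterated logarithm.

Our first example has two inputs. If pooling gives expected utility $q$, then no
other contract gives more than $q\lambda_1(1/q)$. This is sharp even when the aim
is for the product of \cite{DSW} to reach a target. The proof is short, and the
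example is the building block for the rest.

The second example contains the main result. There are $b$ baskets in use, all
suppliers pack alike, and one more commodity has to be placed. A new basket can
beat every existing one by a factor of order $\lambda_b(1/q)$, where $q$ is the
value of the best existing basket, and it can never do better. Thus the greatest
possible gain from a second basket is logarithmic, from a third doubly
logarithmic, from a fourth triply logarithmic, and so on.

The third example compares a single basket with separate shipment of $K$ inputs.
Applying the Harris inequality \cite{Harris} to one orthant at a time bounds the
loss by $O_K(\lambda_1(1/q)^{K-1})$. We show that the true exponent is
$\lfloor K/2\rfloor$, and that it is $1$ when utility depends only on the product
of the inputs. Here our upper and lower bounds differ by factors of the form
$\lambda_b(1/q)$ with $b\ge2$.

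The upper bounds in the last two examples come from one inequality,
Theorem~\ref{th:main}. Its proof treats the move into an existing basket as an
encoding, whose cost is the number of ways of decoding it. Each further basket
supplies side information that replaces this number by its logarithm.

Earlier comparisons between positively dependent variables and their independent
copies mostly restrict the payoff. For supermodular payoffs nothing is lost by
dependence \cite{Tchen,CV}. The monotonicity theorem of \cite{DSW} is of this
kind, as is the lemma of Kalai, Keller and Mossel \cite{KKM} that noise decreases
correlation. The indicator of a target is in general not supermodular.
Refinements of the Harris inequality bound a covariance from below
\cite{Talagrand,KKM,DNS} or treat events with equal pairwise intersections
\cite{Gladkov}. Tail decoupling for $U$-statistics \cite{PM} changes the
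threshold, which we keep fixed. The price of correlations \cite{ADSY} is measured
over all joint laws with given marginals. Closest in form is the dual BKR
inequality of Kahn, Saks and Smyth, in the functional version of Goldstein and
Rinott \cite{GR}. It bounds an expectation over two independent copies by one over
a single copy, but it needs disjoint witnesses and has a larger payoff on the
single-copy side. We know of no earlier bound for arbitrary increasing payoffs
beyond the orthant argument just mentioned. The exponent $\lfloor K/2\rfloor$, and
the idea of comparing two baskets and using the cheaper one, were suggested to us
by Seidel's proof of the asymptotic upper bound theorem for polytopes
\cite{Seidel}, although that theorem is not used.

\section{Example 1: Two inputs and a target}\label{sec:two}

We use the model of \cite{DSW}. There is a finite set $H$ of suppliers, and each
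shipment from $h$ arrives with probability $p_h\in(0,1)$, independently of all
other shipments. We write $\cH$ for the lattice of subsets of $H$, and
\[
\mu(x)=\prod_{h\in x}p_h\prod_{h\notin x}(1-p_h),\qquad x\in\cH .
\]
There are two commodities. If commodity $k$ arrives from the suppliers in $S_k$,
the entrepreneur has $F_k(S_k)$ effective units of it, where $F_k$ is increasing.
Her utility is $\phi(F_1(S_1),F_2(S_2))$, where $\phi:\mathbb{R}^2\to[0,1]$ is
increasing. Under the \emph{$S$-strategy}, each supplier in $S$ sends one shipment
containing both commodities and every other supplier sends two. Let $\Pi(S)$ be
the expected utility.

\bigskip
\emph{How much can she lose by enlarging $S$?}
\bigskip

Let $H=\{1,\dots,n\}$ with every $p_h=p$. Think of the suppliers as sections of a
road, which one crew paves from the left using the first commodity while another
paves from the right using the second. Each crew stops at the first section whose
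material is missing. So let $f(x)$ be the largest $a\ge0$ with
$\{1,\dots,a\}\subseteq x$, and let $g(x)$ be the largest $a\ge 0$ with
$\{n-a+1,\dots,n\}\subseteq x$. Put $F_1=2^f$ and $F_2=2^g$, and let the utility
be $1$ if the output $F_1F_2$ reaches $2^n$ and $0$ otherwise. Thus she succeeds
when the crews meet.

Under pooling, a single lost shipment stops both crews. Under separate shipments,
a section at which the first crew stops can still be paved by the second. Summing
over the value of $f$, we get
\begin{equation}\label{eq:road}
\Pi(H)=p^n,\qquad
\Pi(\emptyset)=p^n+\sum_{a=0}^{n-1}p^a(1-p)\,p^{n-a}=p^n\bigl(1+n(1-p)\bigr).
\end{equation}
For $n=20$ and $p=0.9$ these are about $12\%$ and $36\%$, although pooling
maximizes the expected output. As $n$ grows, this example becomes the worst
possible one.

\begin{proposition}\label{prop:two}
Let $\Lambda(q)=q\,(1+\ln(1/q))$ and $\Lambda(0)=0$. If $T\subseteq S$, then
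$\Pi(T)\le\Lambda(\Pi(S))$. For every $q\in(0,1)$ there are instances of the road
example with $\Pi(H)=q$ and $\Pi(\emptyset)$ arbitrarily close to $\Lambda(q)$.
\end{proposition}

\begin{proof}
See Section \ref{pf:two}.
\end{proof}

\begin{remark}
The discontinuity of the utility is not the cause. Take $F_1=\beta^f$ and
$F_2=\beta^g$, and suppose she can sell at most $D=\beta^n$ units. The concave
utility $\min(F_1F_2,D)/D$ differs from the indicator above by at most $1/\beta$,
so the same loss appears as $\beta\to\infty$.
\end{remark}

\section{Example 2: A late consignment}\label{sec:late}

From now on all suppliers pack alike. A \emph{basket} consists of one shipment
from each supplier, all containing the same commodities. Its \emph{outcome} is the
set of suppliers whose shipments arrive. Different baskets have independent
outcomes, each with law $\mu$.

The entrepreneur has arranged $b\ge1$ baskets, with outcomes $X_1,\dots,X_b$. They
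may carry any number of commodities. She now learns that she needs one more, of
which she obtains $f(x)$ units if it travels in a basket with outcome $x$. Here
$f$ is an increasing function on $\cH$, with set of values $R$. Her utility from
the outcomes and from $v$ units of the new commodity is $\Psi(X_1,\dots,X_b,v)$,
where
\[
\Psi:\cH^b\times R\to[0,1]
\]
is increasing in every argument. She can add the commodity to one of her baskets,
or order a new basket for it, with outcome $X_0$. The expected utilities are
\[
V_i=\E\,\Psi\bigl(X_1,\dots,X_b,f(X_i)\bigr),\qquad i=0,1,\dots,b .
\]
Let $q=\max(V_1,\dots,V_b)$, and assume that $q>0$.

\bigskip
\emph{How much can the new basket be worth?}
\bigskip

For the product payoffs of \cite{DSW} it is worth nothing, since $V_0\le V_i$ for
every $i$. In general, the road example shows that a single existing basket can be
a poor choice by a logarithmic factor. It is much harder for several baskets to be
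poor choices at once.

\begin{proposition}\label{prop:upper}
There is a constant $C$, depending only on $b$, such that
\[
V_0\le C\,q\,\lambda_b(1/q).
\]
\end{proposition}

\begin{proof}
See Section \ref{pf:upper}.
\end{proof}

One might suspect that two baskets already give a constant factor, and that the
iterated logarithm is a defect of the proof. But the road can be paved by a relay
of crews, each working on a stretch exponentially shorter than the one before, and
this makes every basket a poor choice.

\begin{proposition}\label{prop:lower}
For every $b\ge1$ there are instances, with all $p_h=1/2$, with $\Psi$ an
indicator, and with $q$ arbitrarily small, in which
\[
V_0\ge 6^{-b}\,q\,\lambda_b(1/q).
\]
\end{proposition}

\begin{proof}
See Section \ref{pf:lower}.
\end{proof}

\section{Example 3: Many inputs}\label{sec:many}

Now there are $K\ge2$ commodities, with non-negative increasing functions
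$F_1,\dots,F_K$ on $\cH$, and an increasing utility
$\phi:[0,\infty)^K\to[0,1]$. A partition $\pi$ of $\{1,\dots,K\}$ determines a
contract with one basket for each block. If $S_k$ is the outcome of the basket
carrying commodity $k$, the expected utility is
\[
\Phi(\pi)=\E\,\phi\bigl(F_1(S_1),\dots,F_K(S_K)\bigr).
\]
Let $\mathbf C$ be the partition with one block and $\mathbf D$ the partition into
singletons. Put $q=\Phi(\mathbf C)$, and assume that $q>0$.

\bigskip
\emph{How does the loss from using one basket depend on the number of inputs?}
\bigskip

We can pass from $\mathbf D$ to $\mathbf C$ in $K-1$ merges, and one might expect
each to cost a logarithm. If we keep the production function of \cite{DSW} and
change only the attitude to risk, then just one of them can cost that much.

\begin{proposition}\label{prop:product}
Suppose $\phi(z)=u(z_1\cdots z_K)$ with $u:[0,\infty)\to[0,1]$ increasing, and let
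$\pi$ have $B\ge2$ blocks. Then
\[
\Phi(\pi)\le C\,q\,\lambda_1(1/q)\,\lambda_2(1/q)\cdots\lambda_{B-1}(1/q),
\]
where $C$ depends only on $B$. For every such $\pi$ there are instances of this
form, with $q$ arbitrarily small, in which
$\Phi(\pi)\ge\frac12\,q\,\lambda_1(1/q)$.
\end{proposition}

\begin{proof}
See Section \ref{pf:product}.
\end{proof}

For a general technology it takes two inputs to lose each logarithm.

\begin{proposition}\label{prop:general}
For every increasing $\phi$ with values in $[0,1]$ we have
\[
\Phi(\mathbf D)\le C\,q\,\lambda_1(1/q)^{\lfloor K/2\rfloor}\,
\lambda_2(1/q)^{K-2}.
\]
There are instances, with $q$ arbitrarily small, in which
$\Phi(\mathbf D)\ge c\,q\,\lambda_1(1/q)^{\lfloor K/2\rfloor}$. The positive
constants $C$ and $c$ depend only on $K$.
\end{proposition}

\begin{proof}
See Section \ref{pf:general}.
\end{proof}

\section{Proofs}

We begin with the inequality behind Examples 2 and 3. Two published results are
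used.

\begin{itemize}
\item Harris \cite{Harris}: if $g,g'$ are increasing functions on $\cH$ and $X$
has law $\mu$, then $\E[g(X)g'(X)]\ge\E g(X)\,\E g'(X)$.
\item Strassen \cite{Strassen}: if $\mu,\nu$ are probability measures on a finite
partially ordered set and $\mu(A)\le\nu(A)$ for every increasing subset $A$, then
there is a probability measure on pairs $x\le y$ with marginals $\mu$ and $\nu$.
\end{itemize}

The functions $\lambda_b$ are increasing and at least $1$, and
$\lambda_b=\lambda_{b-1}\circ\lambda_1$. Induction on $b$, using $\ln c\le c-1$,
gives $\lambda_b(cz)\le c\lambda_b(z)$ for $c,z\ge1$. Hence for $0<q\le1$ and
$b\ge1$ the integer $L=1+\lfloor\log_2(1/q)\rfloor$ satisfies
\begin{equation}\label{eq:L}
2^{-L}\le q,\qquad \lambda_{b-1}(L)\le2\lambda_b(1/q).
\end{equation}

\begin{theorem}\label{th:main}
For every $b\ge1$ there is a constant $C_b$ such that, for all $\mu,f,\Psi$ as in
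Section \ref{sec:late} and every integer $L\ge1$,
\[
V_0\le C_b\,\lambda_{b-1}(L)\,(V_1+\dots+V_b)+2^{-L}.
\]
\end{theorem}

Fix $f$ and $L$. The \emph{grade} of a value $v$ of $f$ is the integer $j\ge0$
with
\[
2^{-j-1}<\mu(f\ge v)\le2^{-j}.
\]
It is an increasing function of $v$. Let $\cL$ be the set of grades less than $L$
that occur, so that $|\cL|\le L$. For $j\in\cL$ let $c_j$ be the largest value of
grade $j$. For $y\in\cH$ let $J(y)$ be the largest $j\in\cL$ with $f(y)\ge c_j$,
and put $J(y)=-1$ if there is none.

For $j\in\cL$, the set $\{J\ge j\}=\{f\ge c_j\}$ is increasing and has measure
greater than $2^{-j-1}$. By the theorems of Harris and Strassen there is a
probability measure $\kappa_j$ on $\cH\times\cH$ with marginals $\mu$ and
$\mu(\,\cdot\mid J\ge j)$, supported on pairs $x\subseteq y$. Thus
\begin{equation}\label{eq:kappa}
2^{-j}\sum_x\kappa_j(x,y)\le2\mu(y),\qquad
\kappa_j(x,y)>0\ \Longrightarrow\ x\subseteq y\text{ and }J(y)\ge j .
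\end{equation}

Let $\theta:\cH^b\to\cL\cup\{\infty\}$ be decreasing. We think of
$\theta(\mathbf x)$ as the grade of the new commodity that is needed when the
baskets have outcomes $\mathbf x=(x_1,\dots,x_b)$. With
$\mathbf X=(X_1,\dots,X_b)$ and $2^{-\infty}=0$, put
\[
W(\theta)=\E\,2^{-\theta(\mathbf X)},\qquad
Q_i(\theta)=\Prob\bigl(\theta(\mathbf X)\le J(X_i)\bigr).
\]
We give each triple $(j,\mathbf x,\mathbf y)\in\cL\times\cH^b\times\cH^b$ the
\emph{mass}
\[
2^{-j}\,\one[\theta(\mathbf x)=j]\,\prod_{i=1}^b\kappa_j(x_i,y_i),
\]
and ignore triples of mass zero. The total mass is $W(\theta)$. In such a triple,
$y_i$ is an enlargement of $x_i$ that would let basket $i$ deliver the grade
needed. The difficulty is that many grades $j$ may lead to the same $y_i$. The
next definition keeps count of them.

\begin{definition}
A \emph{list system of size $M$} assigns to each $\ell\in\cL$ a set
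$\cJ(\ell)\subseteq\cL$ with at most $M$ elements. A triple
$(j,\mathbf x,\mathbf y)$ is \emph{listed} if $j\in\cJ(J(y_i))$ for every $i$.
\end{definition}

\begin{lemma}\label{lem:key}
For $b\ge1$ and $0<\varepsilon\le1$ there is a constant $C(b,\varepsilon)$ with
the following property. For every decreasing $\theta$ on $\cH^b$ and every list
system of size $M\ge1$, the listed triples have total mass at most
\[
C(b,\varepsilon)\,\lambda_{b-1}(M)\sum_{i=1}^bQ_i(\theta)+\varepsilon W(\theta).
\]
\end{lemma}

\begin{proof}
First let $b=1$. Every triple $(j,x,y)$ satisfies
$\theta(y)\le\theta(x)=j\le J(y)$. By \eqref{eq:kappa}, the listed triples with a
given $y$ have mass at most $2M\mu(y)$. Summing over the $y$ with
$\theta(y)\le J(y)$ gives the bound $2MQ_1(\theta)$.

Now let $b\ge2$, and assume the lemma for $b-1$. For every integer $j$ put
\[
a^i_j(x)=\Prob\bigl(\theta(\mathbf X)\le j\mid X_i=x\bigr).
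\]
This is increasing in both $j$ and $x$, and it vanishes for $j<0$. We have
$Q_i(\theta)=\sum_y\mu(y)\,a^i_{J(y)}(y)$. Moreover, the triples with given values
$(j,x_i,y_i)=(j,x,y)$ have total mass at most
\begin{equation}\label{eq:marginal}
2^{-j}\,\kappa_j(x,y)\,a^i_j(x).
\end{equation}
Let $r=\lceil\log_2(4bM/\varepsilon)\rceil$. For each $i$ we set aside two kinds
of listed triples.

\smallskip
\emph{First kind: $a^i_{J(y_i)}(x_i)>M a^i_j(x_i)$.} Since $x_i\subseteq y_i$,
such a triple has $a^i_j(x_i)\le a^i_{J(y_i)}(y_i)/M$. By \eqref{eq:marginal} and
\eqref{eq:kappa}, these triples have mass at most
\[
\sum_{y:\,J(y)\ge0}\ \sum_{j\in\cJ(J(y))}2\mu(y)\,\frac{a^i_{J(y)}(y)}{M}
\le2Q_i(\theta).
\]

\emph{Second kind: $a^i_j(x_i)\le M a^i_{j-r}(x_i)$.} Summing
\eqref{eq:marginal} over $y$ and then over $x$, we see that these triples have
mass at most
\[
M\sum_{j\ge0}2^{-j}\,\Prob\bigl(\theta(\mathbf X)\le j-r\bigr)
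=2M\,2^{-r}\,W(\theta)\le\frac{\varepsilon}{2b}\,W(\theta).
\]

To handle the remaining triples, define new lists by
\[
\cJ^i_x(\ell)=\bigl\{\,j\in\cL:\ j\le\ell,\ \ a^i_\ell(x)\le Ma^i_j(x),\ \
Ma^i_{j-r}(x)<a^i_j(x)\,\bigr\}.
\]
If $j$ and $j'$ belong to this list and $j\le j'-r$, then
\[
Ma^i_j(x)\le Ma^i_{j'-r}(x)<a^i_{j'}(x)\le a^i_\ell(x)\le Ma^i_j(x),
\]
which is impossible. So $\cJ^i_x$ is a list system of size $r$.

Take a listed triple that has not been set aside, and choose $i$ so that $J(y_i)$
is largest. For $k\ne i$, the grade $\ell=J(y_k)$ satisfies
$j\le\ell\le J(y_i)$. The triple is not of the first kind, so
\[
a^i_\ell(x_i)\le a^i_{J(y_i)}(x_i)\le Ma^i_j(x_i).
\]
It is not of the second kind either, and therefore
\begin{equation}\label{eq:new}
j\in\cJ^i_{x_i}(J(y_k))\quad\text{for all }k\ne i .
\end{equation}

It remains to bound, for a fixed $i$, the mass of all triples satisfying
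\eqref{eq:new}. Fix $x_i=x$, and let $\theta_x$ be the resulting decreasing
function of the other $b-1$ outcomes. Condition \eqref{eq:new} does not involve
$y_i$, and summing over $y_i$ contributes a factor $\mu(x)$. What is left is the
mass of the triples for $\theta_x$ that are listed by $\cJ^i_x$. We apply the
induction hypothesis with $\varepsilon/2b$ and average over $x$. The averages of
$Q_k(\theta_x)$ and $W(\theta_x)$ are $Q_k(\theta)$ and $W(\theta)$, so the
triples satisfying \eqref{eq:new} have mass at most
\[
C(b-1,\varepsilon/2b)\,\lambda_{b-2}(r)\sum_{k\ne i}Q_k(\theta)
+\frac{\varepsilon}{2b}\,W(\theta).
\]
Finally, $r\le c\,\lambda_1(M)$ with $c=2+\log_2(4b/\varepsilon)$, and hence
$\lambda_{b-2}(r)\le c\,\lambda_{b-1}(M)$. Adding the three bounds over all $i$
proves the lemma, with $C(b,\varepsilon)=2+bc\,C(b-1,\varepsilon/2b)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
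The inequality is affine in $\Psi$, and $\Psi=\int_0^1\one[\Psi\ge s]\,ds$. So we
may assume that $\Psi$ takes only the values $0$ and $1$. Let $v(\mathbf x)$ be
the least $v\in R$ with $\Psi(\mathbf x,v)=1$. Let $\theta(\mathbf x)$ be its
grade if $v(\mathbf x)$ exists and has grade less than $L$, and put
$\theta(\mathbf x)=\infty$ otherwise. Then $\theta$ is decreasing, and by the
definition of grades
\[
V_0\le W(\theta)+2^{-L}.
\]
If $\theta(\mathbf x)\le J(x_i)$, then
$f(x_i)\ge c_{\theta(\mathbf x)}\ge v(\mathbf x)$. Hence $Q_i(\theta)\le V_i$.

Apply Lemma \ref{lem:key} with $\varepsilon=1/2$, $M=L$, and $\cJ(\ell)=\cL$ for
all $\ell$. Every triple is listed, so
$W(\theta)\le2C(b,1/2)\,\lambda_{b-1}(L)\sum_{i\ge1}V_i$.
\end{proof}

We turn to the propositions.

\subsection{Proof of Proposition \ref{prop:two}}\label{pf:two}

\begin{proof}
First let $T=\emptyset$ and $S=H$, and let $\phi$ be the indicator of an
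increasing set $U$. Put $q=\Pi(H)$ and $G_k(z)=\mu(F_k\ge z)$. If
$(z_1,z_2)\in U$, the Harris inequality gives
\[
G_1(z_1)\,G_2(z_2)\le\mu(F_1\ge z_1,\ F_2\ge z_2)\le q .
\]
Under separate shipments the variables $\xi_k=G_k(F_k(S_k))$ are independent, and
$\Prob(\xi_k\le s)\le s$ for all $s\ge0$. Thus
$\Pi(\emptyset)\le\Prob(\xi_1\xi_2\le q)$. This is at most the area of
$\{s_1s_2\le q\}$ in the unit square, which is $\Lambda(q)$. (It is the
calculation behind Fisher's rule for combining two $p$-values.)

In general write $\phi=\int_0^1\one[\phi\ge s]\,ds$. Fix $s$, the fate of the
pooled shipments from $T$, and the fate of the separate shipments from
$H\setminus S$. What remains is the case just treated, with supplier set
$S\setminus T$. Since $\Lambda$ is concave, averaging gives
$\Pi(T)\le\Lambda(\Pi(S))$.

For sharpness take $p=q^{1/n}$ in \eqref{eq:road}, and note that
$n(1-q^{1/n})\to\ln(1/q)$.
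\end{proof}

\subsection{Proof of Proposition \ref{prop:upper}}\label{pf:upper}

\begin{proof}
Apply Theorem \ref{th:main} with $L$ as in \eqref{eq:L}. This gives
$V_0\le(2bC_b+1)\,q\,\lambda_b(1/q)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}}\label{pf:lower}

\begin{proof}
Choose a positive integer $r_b$, and put $r_k=4^{r_{k+1}}$ for $k<b$. Then
$r_k+\dots+r_b\le2r_k$ for every $k$, and so
\begin{equation}\label{eq:tower}
2^{\,r_{i+1}+\dots+r_b}\le r_i\qquad(i<b).
\end{equation}
Let $N=r_1+\dots+r_b$ and $H=\{1,\dots,N\}$, with every $p_h=1/2$. As in the road
example, $f(x)$ is the largest $a\ge0$ with $\{1,\dots,a\}\subseteq x$.

A \emph{relay} is a sequence of integers $0=a_0<a_1<\dots<a_b$ with
$a_k-a_{k-1}\le r_k$. There are $r_1\cdots r_b$ relays. A relay assigns to basket
$k$ the possibly empty interval
\[
I_k=\{a_k+1,\dots,a_{k-1}+r_k\}\subseteq H,
\]
and the lengths telescope:
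\begin{equation}\label{eq:tel}
|I_1|+\dots+|I_k|=r_1+\dots+r_k-a_k .
\end{equation}
Put $\Psi(\mathbf x,v)=1$ if there is a relay with $v\ge a_b$ and
$x_k\supseteq I_k$ for all $k$, and $\Psi(\mathbf x,v)=0$ otherwise. This function
is increasing.

\smallskip
\emph{A new basket.} For each relay consider the event that $f(X_0)\ge a_b$ and
that, for every $k\ge1$, $X_k\supseteq I_k$ and $a_k\notin X_k$. By
\eqref{eq:tel} it has probability $2^{-N-b}$. On this event $a_k$ is the largest
element of $\{1,\dots,a_{k-1}+r_k\}$ missing from $X_k$, so the outcomes determine
$a_1,\dots,a_b$ in turn. The events are therefore disjoint, and
\[
V_0\ge r_1\cdots r_b\,2^{-N-b}.
\]

\emph{An existing basket.} Suppose the commodity travels in basket $i$ and some
relay succeeds. Then $X_i$ contains both $\{1,\dots,a_b\}$ and $I_i$. Since
$a_b\ge a_i$, it contains $\{1,\dots,a_{i-1}+r_i\}$. Also $X_k\supseteq I_k$ for
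$k<i$. These conditions involve only $a_1,\dots,a_{i-1}$, and by \eqref{eq:tel}
they hold with probability $2^{-(r_1+\dots+r_i)}$. Hence
\[
V_i\le r_1\cdots r_{i-1}\,2^{-(r_1+\dots+r_i)} .
\]
Together with \eqref{eq:tower}, the two estimates give
\[
V_0\ge2^{-b}\,\frac{r_i\cdots r_b}{2^{\,r_{i+1}+\dots+r_b}}\,V_i
\ge2^{-b}\,r_b\,V_i\qquad(1\le i\le b).
\]
Thus $V_0\ge2^{-b}r_b\,q$. In particular $q\to0$ as $r_b\to\infty$.

It remains to compare $r_b$ with $\lambda_b(1/q)$. The relay with
$a_k=a_{k-1}+r_k$ has all its intervals empty. If the commodity travels in basket
$1$, this relay succeeds when $X_1=H$. So $q\ge2^{-N}$ and
$\lambda_1(1/q)\le1+N\le3r_1$. Since $\lambda_1(r_k)\le3r_{k+1}$, induction gives
$\lambda_k(1/q)\le3^kr_k$ for $1\le k\le b$. Hence
$r_b\ge3^{-b}\lambda_b(1/q)$, as required.
\end{proof}

\subsection{Proof of Proposition \ref{prop:product}}\label{pf:product}

\begin{proof}
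Let $\Phi_b$ be the maximum of $\Phi$ over partitions with $b$ blocks, so that
$\Phi_1=q$. Take a partition with $b+1$ blocks, and let $f$ be the product of the
$F_k$ over one of them. This is a single increasing function, and the utility is
increasing in its value and in the outcomes of the other $b$ baskets. In
Theorem~\ref{th:main}, each of $V_1,\dots,V_b$ is then the value of a partition
with $b$ blocks. Hence for every $L\ge1$,
\[
\Phi_{b+1}+2^{-L}\le(bC_b+2)\,\lambda_{b-1}(L)\,\bigl(\Phi_b+2^{-L}\bigr).
\]
Iterating, we obtain a constant $C'$ depending only on $B$ such that
\begin{equation}\label{eq:linprod}
\Phi(\pi)\le C'\,(q+2^{-L})\prod_{b=1}^{B-1}\lambda_{b-1}(L).
\end{equation}
The upper bound follows from \eqref{eq:L}.

For the lower bound, give two commodities in different blocks the functions of the
road example with $p=1/2$, and let every other $F_k$ be identically $1$. By
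\eqref{eq:road}, $q=2^{-n}$ and $\Phi(\pi)/q=1+n/2\ge\frac12\lambda_1(1/q)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:general}}\label{pf:general}

\begin{proof}
We round the inputs, gather them into two baskets, and then merge those two. Fix
$L\ge1$.

\smallskip
\emph{Rounding.} Define $J$ and the $c_j$ for the function $f=F_k$. Put
$F_k^*(y)=c_{J(y)}$ if $J(y)\ge0$, and $F_k^*(y)=\min F_k$ otherwise. Then $F_k^*$
is increasing, it takes at most $L+1$ values, and $F_k^*\le F_k$. If a value $v$
of $F_k$ has grade $j<L$, then
$\mu(F_k^*\ge v)\ge\mu(F_k\ge c_j)\ge\frac12\mu(F_k\ge v)$. If its grade is at
least $L$, then $\mu(F_k\ge v)\le2^{-L}$. Integrating over level sets, we get
\[
\E\,\psi(F_k(X))\le2\,\E\,\psi(F_k^*(X))+2^{-L}
\]
for every increasing $\psi$ with values in $[0,1]$. Under $\mathbf D$ the inputs
are independent, so we may apply this to one input at a time. Writing $\Phi^*$ for
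expected utility with the rounded inputs, we obtain
\[
\Phi(\mathbf D)\le2^K\bigl(\Phi^*(\mathbf D)+2^{-L}\bigr),\qquad
\Phi^*(\mathbf C)\le q .
\]

\emph{Gathering.} For $2\le k\le K$, let $N_k$ be the maximum of $\Phi^*$ over the
partitions in which $\{1,\dots,k\}$ is the union of two blocks and
$k+1,\dots,K$ are singletons. Thus $N_2=\Phi^*(\mathbf D)$. For such a partition
with $k<K$, apply Theorem \ref{th:main} with $b=2$ and $f=F^*_{k+1}$. The two
baskets are the two blocks, and $\Psi$ is the utility averaged over the baskets of
commodities $k+2,\dots,K$. This gives
\[
N_k+2^{-L}\le(2C_2+2)\,\lambda_1(L)\,\bigl(N_{k+1}+2^{-L}\bigr).
\]

\emph{Merging.} Take a partition into two blocks $I$ and $I'$, with
$|I|\le\lfloor K/2\rfloor$. Write $G=(F_k^*)_{k\in I}$ and
$G'=(F_k^*)_{k\in I'}$, and order the arguments of $\phi$ accordingly. For each
value $z$ of $G$, the Harris inequality gives
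\[
\mu(G=z)\,\E\,\phi(z,G'(X))
\le\E\bigl[\one[G(X)\ge z]\,\phi(z,G'(X))\bigr]\le\Phi^*(\mathbf C)\le q .
\]
The sum of the left side over $z$ is the value of the partition. There are at most
$(L+1)^{|I|}$ values of $z$, so $N_K\le(L+1)^{\lfloor K/2\rfloor}q$.

Combining the three steps, we obtain a constant $C'$ depending only on $K$ such
that
\begin{equation}\label{eq:lingen}
\Phi(\mathbf D)\le C'\,(q+2^{-L})\,L^{\lfloor K/2\rfloor}\,\lambda_1(L)^{K-2}.
\end{equation}
The upper bound follows from \eqref{eq:L}.

For the lower bound let $m=\lfloor K/2\rfloor$. Take $m$ copies of the road
example with $p=1/2$, on disjoint sets of $n$ suppliers, where copy $i$ uses
commodities $2i-1$ and $2i$. If $K$ is odd, the last commodity is ignored. Let
$\phi(z)$ be the indicator of $\min_{i\le m}z_{2i-1}z_{2i}\ge2^n$. By
\eqref{eq:road}, $q=2^{-mn}$ and
\[
\Phi(\mathbf D)/q=(1+n/2)^m\ge(2m)^{-m}\,\lambda_1(1/q)^m .\qedhere
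\]
\end{proof}

\section{Remarks}

\subsection{Dependent Suppliers}

The upper bounds in Propositions \ref{prop:upper}, \ref{prop:product} and
\ref{prop:general} use only one property of $\mu$, namely that increasing
functions are positively correlated. They therefore hold for any measure on a
finite partially ordered set with this property, such as an FKG measure
\cite{FKG}, provided that different baskets remain independent. (One restricts to
the support of the measure.)

In particular, let $Z$ be a finitely valued random vector in $\mathbb{R}^K$ that
is associated in the sense of \cite{EPW}. Let $Z^\perp$ have the same marginals
and independent coordinates. Then every increasing set $U$ with
$q=\Prob(Z\in U)>0$ satisfies
\[
\Prob(Z^\perp\in U)\le C\,q\,\lambda_1(1/q)^{\lfloor K/2\rfloor}
\lambda_2(1/q)^{K-2},
\]
where $C$ depends only on $K$. Our lower bounds already hold for independent fair
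coins, so independence of the suppliers does not improve the exponent.

\subsection{Partial Pooling}

In Example 3, suppose that the suppliers in some set $S$ send everything in one
shipment, while the others use $\pi$ (respectively $\mathbf D$). Conditioning on
the shipments from $S$ leaves an instance with supplier set $H\setminus S$. The
inequalities \eqref{eq:linprod} and \eqref{eq:lingen} hold for all these instances
with the same $L$, and they are affine in the expected utilities. Averaging shows
that the upper bounds of Propositions \ref{prop:product} and \ref{prop:general}
hold for these contracts as well.

\subsection{What Is Not Settled}

Proposition \ref{prop:two} is exact, and Propositions \ref{prop:upper} and
\ref{prop:lower} agree up to constants depending on $b$. In Propositions
\ref{prop:product} and \ref{prop:general} we have found the exponent of
$\lambda_1$, but we do not know whether the factors $\lambda_2,\lambda_3,\dots$
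are needed. The relay example does not decide this, because its utility is not a
function of a product and the number of commodities in its baskets grows with $N$.
It also leaves the existing baskets as they are, and says nothing about repacking
them.

For three or more inputs we have not treated contracts in which each supplier has
a partition of his own, beyond the case in the previous remark. Finally, our
examples use the general increasing functions of \cite[Section 4]{DSW}. We do not
know whether an unbounded loss can occur for a Cobb--Douglas function of the total
quantities delivered.

\end{document}
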